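\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\obs}{\mathrm{obs}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Proving the Impute-then-Regress Bound with a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centers that record different covariates can train a common predictor by imputing what each one lacks and running ridge regression on the pooled data. Ayme and Khellaf (2026) bound the excess risk of the truncated predictor by the ridge bias plus $8m^2d_\lambda/n$, where $m$ bounds the outcome and $d_\lambda$ is the effective dimension. Their proof quotes a leave-one-out theorem of Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy. We give a self-contained proof that uses the normal equations and one orthogonal projection. The variance term turns out to be controlled by least-squares residuals, just as the bias term is, and one elementary inequality bounds both. The proof needs no formula for the inverse of a matrix and no matrix convexity, and it covers all $\lambda\ge0$ at once. It yields the same constant $8$, which we show is optimal for exchangeable data.
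\end{abstract}

\section{Introduction}

Hospitals that join a federated study usually agree on the outcome to predict, but each has its own list of recorded variables. \citet{AK26} call this situation \emph{covariate mismatch}. In high dimension they recommend the impute-then-regress (ItR) strategy, which completes every covariate vector and then fits one ridge regression. Their main result (Theorem~3.2 in their paper) is a distribution-free risk bound for this strategy, and their comparison of collaborative and local learning is built on it. They deduce it from Theorem~4 of \citet{MVZ23}, noting that the proof of that theorem needs only exchangeability. The substance of the argument therefore lies in the quoted result.

In this note we prove the bound from first principles. We keep the leave-one-out framework and remove its matrix analysis. The ridge penalty is written as $d$ extra rows of the design. A dimension count then bounds the total leverage of the data by the squared distances from $d$ fixed unit vectors, one per extra row, to the column space of the design. The training error is also a squared distance to this space. All $d+1$ distances are bounded in the same way, by trying a deterministic coefficient vector.

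\medskip\noindent\textbf{Our Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{A projection proof.} In Section~\ref{sec:itr}, we state the ItR bound (Theorem~\ref{thm:main}) with its original constant. Appendix~\ref{app:main} contains the whole proof, in three short steps that quote no earlier result.
\item \textbf{Comparison with the earlier route.} In Section~\ref{sec:comparison}, we list the tools that are no longer needed. We also show that exchangeability alone cannot give a smaller constant (Proposition~\ref{prop:sharp}).
\end{itemize}

\noindent\textbf{Related Work.}
Regression after imputation has been studied by \citet{LM21} and \citet{ABDS23}, among others. The leave-one-out analysis behind the ItR bound originates with \citet{FW02}. It was adapted to truncated least squares by \citet[Theorem~1]{MVZ21} and to truncated ridge regression by \citet[Theorem~4]{MVZ23}. These two papers are the closest to ours, and we take from them the symmetrization and the use of truncation to obtain the constant $8$. \citet{MR22} give a short account of the matrix tools used in such analyses of ridge regression. Deterministic leave-one-out inequalities for other predictors appear in \citet{QX26} and \citet{HRW26}.

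Three further ingredients are classical. The first is ridge regression as least squares on augmented data \citep{Mar70}. The second is the identity between deleted and ordinary residuals \citep{All74}, which has long been known to admit derivations without matrix inversion \citep{CW79}. The third is the device of bounding an expected minimum by a minimum of expectations. Our contribution is to apply this device to the penalty rows, so that the variance term needs no argument of its own. We are not aware of an earlier proof of the bound that does so.

\medskip\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $A^\dagger$ for the Moore--Penrose pseudoinverse. Truncation to $[-m,m]$ is denoted by $T_m(t)=\max(-m,\min(t,m))$.

\section{Background}\label{sec:background}

We use the setting of \citet{AK26}. There are $K$ centers, and center $k$ records the coordinates in $\obs(k)\subset[d]$. An individual has a center $H\in[K]$, covariates $X\in\R^d$ and an outcome $Y\in\R$, and is seen as $(H,X_{\obs(H)},Y)$. The $n$ training individuals and the test individual are i.i.d.

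\begin{assumption}[Homogeneity/MCAR]\label{ass:mcar}
The center $H$ is independent of $(X,Y)$.
\end{assumption}

This assumption is among the hypotheses of the original theorem. Our proof does not use it, so we omit it from the statement below.

\section{Impute-then-Regress}\label{sec:itr}

\subsection{Exchangeable Imputations}

An imputation procedure $\I$ extends each recorded vector to a vector of $\R^d$, possibly in a way that depends on the other individuals. Let $\widetilde X_1,\dots,\widetilde X_n$ be the completed training vectors and $\widetilde X$ the completed test vector.

\begin{assumption}[Exchangeability]\label{ass:exch}
The pairs $(\widetilde X_1,Y_1),\dots,(\widetilde X_n,Y_n),(\widetilde X,Y)$ are exchangeable.
\end{assumption}

This holds for every fixed rule, such as zero imputation or optimal linear imputation. More generally, it holds for every rule that treats the $n+1$ individuals symmetrically.

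\begin{remark}\label{rem:pairs}
\citet{AK26} display only the completed covariates in their assumption, but their proof uses exchangeability of the pairs. The assumption has to be read in this way, since the bound can fail when only the covariates are exchangeable (Appendix~\ref{app:examples}).
\end{remark}

The benchmark is the best linear risk after imputation,
\[
R_\star(\mathcal F_\I)=\inf_{\theta\in\R^d}\E\big[(Y-\theta^\top\widetilde X)^2\big].
\]

\subsection{ItR with Ridge Regression}

\begin{assumption}[Bounded outcome and second moments]\label{ass:bound}
For some $m>0$, $|Y|\le m$ almost surely. The matrix $\Sigma^\I=\E[\widetilde X\widetilde X^\top]$ exists.
\end{assumption}

For $\lambda\ge0$, the ridge estimator and the truncated predictor are
\begin{equation}\label{eq:ridge}
\widehat\theta_\lambda=\Big(\sum_{i=1}^n\widetilde X_i\widetilde X_i^\top+n\lambda I_d\Big)^{\dagger}\sum_{i=1}^n\widetilde X_iY_i,
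\qquad
\widehat f_\lambda(x)=T_m(\widehat\theta_\lambda^\top x).
\end{equation}
Here and below, pseudoinverses differ from inverses only in singular cases with $\lambda=0$.

\begin{theorem}[{\citealp[Theorem~3.2]{AK26}}]\label{thm:main}
Under Assumptions~\ref{ass:exch} and~\ref{ass:bound}, for every $\lambda\ge0$,
\[
\E\big[(Y-\widehat f_\lambda(\widetilde X))^2\big]-R_\star(\mathcal F_\I)\;\le\;B_\lambda^\I+\frac{8m^2}{n}\,d_\lambda^\I,
\]
where
\[
B_\lambda^\I=\inf_{\theta\in\R^d}\Big\{\E\big[(Y-\theta^\top\widetilde X)^2\big]-R_\star(\mathcal F_\I)+\lambda\|\theta\|^2\Big\},
\qquad
d_\lambda^\I=\Tr\big(\Sigma^\I(\Sigma^\I+\lambda I_d)^\dagger\big).
\]
\end{theorem}

Theorem~\ref{thm:main} (proved in Appendix~\ref{app:main}) follows from a deterministic inequality. Stack the $N=n+1$ completed vectors, as rows, above the matrix $\sqrt{n\lambda}\,I_d$. Let $V\subset\R^{N+d}$ be the column space of the result, and let $y$ be the vector of outcomes padded with zeros. Then
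\[
\text{total leave-one-out loss}\;\le\;\operatorname{dist}(y,V)^2+8m^2\sum_{j=1}^d\operatorname{dist}(e_{N+j},V)^2,
\]
where $e_{N+1},\dots,e_{N+d}$ are the last $d$ canonical basis vectors. The first distance gives the benchmark and the bias. Each of the other $d$ distances gives one summand of the effective dimension.

\begin{remark}
The proof gives slightly more. On the right-hand side of the theorem, one may replace $\lambda$ by $n\lambda/(n+1)$ and $8m^2/n$ by $8m^2/(n+1)$; see \eqref{eq:final}.
\end{remark}

\section{Theoretical Comparison of Proofs}\label{sec:comparison}

\subsection{The Matrix Route}

The established leave-one-out analysis of ridge regression works with the random matrix $(\sum_{i\le N}\widetilde X_i\widetilde X_i^\top+n\lambda I_d)^{-1}$. It rests on two auxiliary results, both stated and proved in \citet[Lemmas~5 and~6]{MR22}. The Sherman--Morrison identity describes how this matrix changes when a point is deleted. Convexity of the matrix inverse allows the empirical effective dimension to be replaced by its population value. When $\lambda=0$ the matrix may not exist, and a computation with pseudoinverses is used instead \citep[proof of Theorem~1]{MVZ21}. The table shows what replaces each of these.

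\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & Matrix route & Appendix~\ref{app:main}\\
\midrule
Deleting a point & Sherman--Morrison identity & One coordinate of $w=Qw$\\
Summing the leverages & Trace of a random resolvent & A dimension count\\
Passing to $d_\lambda^\I$ & Matrix convexity and Jensen & The inequality used for the bias\\
Singular design, $\lambda=0$ & Pseudoinverse computation & No additional argument\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Optimality of the Constant}

\begin{proposition}\label{prop:sharp}
For every $c<8$, there are an integer $n$ and $n+1$ pairs satisfying Assumptions~\ref{ass:exch} and~\ref{ass:bound} with $d=m=1$ such that
\[
\E\big[(Y-\widehat f_0(\widetilde X))^2\big]-R_\star(\mathcal F_\I)>\frac cn .
\]
\end{proposition}

Here $B_0^\I=0$ and $d_0^\I\le1$, so Proposition~\ref{prop:sharp} (proved in Appendix~\ref{app:examples}) shows that these two assumptions do not allow a constant below $8$. It plays no part in the proof of Theorem~\ref{thm:main}.

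\medskip\noindent\textbf{Takeaway.}
Both proofs use symmetrization and truncation. The projection proof drops the two matrix lemmas and the separate treatment of singular designs, at no cost in the constant.

\section{Discussion}

The proof uses probability only in its last step. There it needs the leave-one-out losses to have a common mean, and it needs the second moments of the completed data. This explains why the dependence created by a symmetric imputation is harmless. The example behind Proposition~\ref{prop:sharp} is exchangeable but not independent, so it does not determine the best constant for a fixed imputation rule.

\begin{thebibliography}{99}

\bibitem[Allen(1974)]{All74}
D.~M. Allen. The relationship between variable selection and data augmentation and a method for prediction. \emph{Technometrics}, 16(1):125--127, 1974.

\bibitem[Ayme et~al.(2023)]{ABDS23}
A.~Ayme, C.~Boyer, A.~Dieuleveut, and E.~Scornet. Naive imputation implicitly regularizes high-dimensional linear models. In \emph{ICML}, 2023.

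\bibitem[Ayme and Khellaf(2026)]{AK26}
A.~Ayme and R.~Khellaf. Handling covariate mismatch in collaborative linear prediction. arXiv:2602.02083, 2026.

\bibitem[Craven and Wahba(1979)]{CW79}
P.~Craven and G.~Wahba. Smoothing noisy data with spline functions. \emph{Numerische Mathematik}, 31:377--403, 1979.

\bibitem[Forster and Warmuth(2002)]{FW02}
J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64(1):76--102, 2002.

\bibitem[H{\o}gsgaard et~al.(2026)]{HRW26}
M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

\bibitem[Le~Morvan et~al.(2021)]{LM21}
M.~Le~Morvan, J.~Josse, E.~Scornet, and G.~Varoquaux. What's a good imputation to predict with missing values? In \emph{NeurIPS}, 2021.

\bibitem[Marquardt(1970)]{Mar70}
D.~W. Marquardt. Generalized inverses, ridge regression, biased linear estimation, and nonlinear estimation. \emph{Technometrics}, 12(3):591--612, 1970.

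\bibitem[Mourtada and Rosasco(2022)]{MR22}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem[Mourtada et~al.(2021)]{MVZ21}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

\bibitem[Mourtada et~al.(2023)]{MVZ23}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy. Local risk bounds for statistical aggregation. In \emph{COLT}, 2023. Full version: arXiv:2306.17151.

\bibitem[Qian and Xu(2026)]{QX26}
J.~Qian and J.~Xu. Multiplicative oracle inequalities for transductive learning via level-set aggregation. arXiv:2603.02043, 2026.

\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $N=n+1$ and $\alpha=n\lambda$. Call the completed pairs $(x_i,y_i)_{i\in[N]}$, with the test pair last. The $x_i$ lie almost surely in the range of $\Sigma^\I$, and expressing them in an orthonormal eigenbasis of this range changes neither side of the claim. We may thus assume that $\Sigma^\I=\operatorname{diag}(s_1,\dots,s_d)$ with all $s_j>0$.

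Let $Z$ be the $(N+d)\times d$ matrix whose rows are $x_1^\top,\dots,x_N^\top$ followed by those of $\sqrt\alpha\,I_d$. In $\R^{N+d}$, with canonical basis $(e_a)$, let $y=(y_1,\dots,y_N,0,\dots,0)^\top$ and let $Q$ be the orthogonal projection onto $\ker Z^\top$. Since $QZ=0$,
\begin{equation}\label{eq:proj}
\|Qv\|\le\|v-Z\theta\|\qquad\text{for all }v\in\R^{N+d},\ \theta\in\R^d.
\end{equation}

\noindent\textbf{Step 1: leave one out.}
For $i\in[N]$, let $\theta_i$ be the estimator \eqref{eq:ridge} computed from the $n$ pairs other than the $i$th. Set $r_i=y_i-\theta_i^\top x_i$ and $\ell_i=(y_i-T_m(\theta_i^\top x_i))^2$. The normal equations $\sum_{k\ne i}x_k(y_k-x_k^\top\theta_i)=\alpha\theta_i$ say that $w=y-Z\theta_i-r_ie_i$ lies in $\ker Z^\top$. Hence $w=Qw=Qy-r_iQe_i$. The $i$th coordinate of $w$ is zero, so
\begin{equation}\label{eq:loo}
(Qy)_i=Q_{ii}\,r_i .
\end{equation}
Since $|y_i|\le m$, we have $\ell_i\le\min(r_i^2,4m^2)$. As $0\le Q_{ii}\le1$, it follows that
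\begin{equation}\label{eq:point}
\ell_i=Q_{ii}^2\,\ell_i+(1-Q_{ii}^2)\,\ell_i\le(Qy)_i^2+8m^2(1-Q_{ii}).
\end{equation}

\noindent\textbf{Step 2: count dimensions.}
We have $\Tr Q=\dim\ker Z^\top\ge N$, that is, $\sum_{i\le N}(1-Q_{ii})\le\sum_{j\le d}Q_{N+j,N+j}$. Summing \eqref{eq:point} and using $Q_{aa}=\|Qe_a\|^2$ gives
\begin{equation}\label{eq:sum}
\sum_{i=1}^N\ell_i\le\|Qy\|^2+8m^2\sum_{j=1}^d\|Qe_{N+j}\|^2 .
\end{equation}

\noindent\textbf{Step 3: take expectations.}
Apply \eqref{eq:proj} to $y$ with any fixed $\theta$, and to $e_{N+j}$ with $t$ times the $j$th basis vector of $\R^d$, for any fixed $t\in\R$:
\begin{align*}
\E\|Qy\|^2&\le N\,\E\big[(Y-\theta^\top\widetilde X)^2\big]+\alpha\|\theta\|^2,\\
\E\|Qe_{N+j}\|^2&\le\min_{t\in\R}\big\{Ns_jt^2+(1-\sqrt\alpha\,t)^2\big\}=\frac{Ns_j}{Ns_j+\alpha}.
\end{align*}
By exchangeability, every $\ell_i$ has the same mean as $\ell_N=(Y-\widehat f_\lambda(\widetilde X))^2$. Dividing \eqref{eq:sum} by $N$ therefore yields
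\begin{equation}\label{eq:final}
\E\big[(Y-\widehat f_\lambda(\widetilde X))^2\big]\le\E\big[(Y-\theta^\top\widetilde X)^2\big]+\frac{n\lambda}{N}\|\theta\|^2+8m^2\sum_{j=1}^d\frac{s_j}{Ns_j+n\lambda}.
\end{equation}
Replacing $N$ by $n$ can only increase the right-hand side, and it turns the sum into $d_\lambda^\I/n$. Taking the infimum over $\theta$ completes the proof.
\end{proof}

\section{Proofs of Remark~\ref{rem:pairs} and Proposition~\ref{prop:sharp}}\label{app:examples}

\begin{proof}[Proof of Remark~\ref{rem:pairs}]
Take $d=K=2$, $\obs(k)=\{k\}$, $m=1$ and $\lambda=0$. Let $H$ be uniform, $X\sim\mathcal N(0,I_2)$ and $Y$ a uniform sign, all independent. If the recorded value of an individual equals that of a training individual, fill in the missing entry with the outcome of the latter. Otherwise, fill it in with an independent uniform sign.

The $n+1$ completed vectors are then i.i.d.\ with $\Sigma^\I=I_2$, so the claimed bound would be $16/n$. By the law of large numbers, $\widehat\theta_0\to(1/2,1/2)^\top$. The test outcome is centered and independent of $(\widetilde X,\widehat\theta_0)$, so $R_\star(\mathcal F_\I)=1$ and the excess risk equals $\E[\widehat f_0(\widetilde X)^2]$. By bounded convergence, this tends to $\E[T_1((G+\xi)/2)^2]>0$, where $G$ is standard Gaussian and $\xi$ is an independent uniform sign.
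\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take integers $k\ge2$ and $L\ge2k$, and set $\delta=2(k-1)/L<1$ and $N=k+L$. Arrange $k$ copies of the pair $(-1,1)$ and $L$ copies of $(\delta,1)$ in uniformly random order. We use the notation of Appendix~\ref{app:main} with $\lambda=0$. Deleting a pair of the first or second kind gives, respectively,
\[
\theta_i=\frac{k-1}{k-1+L\delta^2}
\qquad\text{or}\qquad
\theta_i=\frac{k-2-\delta}{k+(L-1)\delta^2}.
\]
Both slopes lie in $[-1,1]$, so truncation has no effect and $\ell_i=r_i^2$. The test pair is uniform over the $N$ listed pairs. Hence the risk is $\frac1N\sum_i r_i^2$, while $R_\star(\mathcal F_\I)=\frac1N\sum_{i\le N}(Qy)_i^2$. By \eqref{eq:loo}, the excess risk is
\[
\frac1N\sum_{i=1}^N(1-Q_{ii}^2)\,r_i^2,
\]
and every term of the sum is nonnegative.

Let $L\to\infty$ with $k$ fixed, so that $L\delta^2\to0$ and $n/N\to1$. For each pair of the first kind, $r_i\to2$ and $Q_{ii}=1-1/(k+L\delta^2)\to1-1/k$. The lower limit of $n$ times the excess risk is therefore at least
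\[
4k\big(1-(1-1/k)^2\big)=8-\frac4k,
\]
which exceeds $c$ when $k$ is large enough.
\end{proof}

\end{document}
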